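# Lower bounds on conic robust counterparts of nonlinear uncertain inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fenchel robust counterpart of Ben-Tal, den Hertog and Vial treats the constraint function and the uncertainty set separately. In this paper we ask whether conic tractability can also be checked separately. If the uncertainty set, every scenario and every worst-case problem have small conic representations, must the robust counterpart have one? We show that it need not. First, we give an explicit convex quadratic inequality, affine in $L$ interval parameters, whose counterpart requires $2^{L-1}+O(L^2)$ three-dimensional Lorentz cones, although one semidefinite block of order $O(L^2)$ suffices. An exponential bound also holds, with high probability, for a random well-conditioned family. Second, we give a convex quartic inequality with affine ellipsoidal uncertainty in 273 parameters. Its scenarios are conic quadratic representable, but its counterpart has no representation by finitely many semidefinite and exponential cones. These lower bounds extend to safe approximations with any finite tightness factor. Third, under concave uncertainty, exact representations over all these cones can be exponentially large, even with one uncertain parameter and piecewise linear sections.

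**Keywords:** robust counterpart, nonlinear inequality, conic representation, extension complexity, box uncertainty, ellipsoidal uncertainty

## 1 Introduction

In Robust Optimization [2] an uncertain inequality is replaced by its *robust counterpart*

$$(RC)\qquad f(a,x)\le 0\quad\forall a\in U .$$

For $f$ concave in $a$, Ben-Tal, den Hertog and Vial [3] show, under a regularity condition, that $(RC)$ holds if and only if some $v$ satisfies

$$(FRC)\qquad \delta^*(v|U)-f_*(v,x)\le 0 .$$

Here $\delta^*$ is the support function and $f_*$ is the concave conjugate with respect to $a$. They stress that the two terms can be computed independently, and they obtain compact conic formulations in many cases.

A conic solver, however, needs a representation of $-f_*$ in $v$ and $x$ jointly. What a modeler can readily inspect are the set $U$, the *scenarios* $f(a,\cdot)$, and the functions $f(\cdot,x)$ that define the worst-case problems. In this paper we ask whether small conic representations of these three ingredients guarantee a small conic representation of $(RC)$. The answer is negative in three different ways.

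1. For an explicit convex quadratic inequality with affine uncertainty in the box $[-1,1]^L$, the least number of three-dimensional Lorentz cones lies between $2^{L-1}$ and $2^{L-1}+2L(L-1)$ (Example 6). So one cannot avoid enumerating the vertices. For a random family with any fixed relative uncertainty, the number is exponential with high probability, even if semidefinite blocks of order up to a small multiple of $L$ are allowed (Theorem 9).
2. There is a convex quartic inequality with affine uncertainty in a ball of dimension 273 whose scenarios are Conic Quadratic representable (CQr), but whose counterpart has no finite semidefinite representation. Adding exponential cones does not help (Theorem 10).
3. There are convex-concave functions of two scalar variables, all of whose sections have at most $8d$ linear pieces, for which an exact representation of the counterpart by semidefinite and exponential cones has dimension at least $2^{d/2}-2$ (Theorem 11). This example uses generic coefficients.

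Each of these inequalities contains a term $a^Tz$, where $z$ is part of the decision vector. The lower bounds in the first two results also hold for every safe approximation with a finite tightness factor. They do not stem from computational hardness, since the worst case is given there by a closed formula.

Earlier work on such counterparts gives sufficient conditions. Goldfarb and Iyengar [11] identify uncertainty sets for which robust convex quadratic constraints are CQr, and Marandi et al. [15] give semidefinite formulations for general sets. Jeyakumar, Li and Vicente-Pérez [13] treat SOS-convex scenarios. Juditsky and Nemirovski [14] develop a calculus for convex-concave functions that have a joint conic representation. Our results show that this hypothesis cannot be replaced by representability of the sections.

Lower bounds for small semidefinite blocks are known for the cut polytope [9] and for the semidefinite cone itself [1, 7, 19]. To our knowledge, none was known for a convex quadratic inequality with affine box uncertainty. Our main tool builds on the factorization theorem of [12] and on Scheiderer's local sum-of-squares obstruction [17], in the form used by Fawzi [8]. We extend that obstruction to exponential cones, and add a second-order version that counts cones.

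Section 2 derives a necessary condition for conic representability. Sections 3 and 4 apply it to quadratic and quartic scenarios, and Section 5 treats concave uncertainty. Auxiliary results are in the appendices.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and $\|\cdot\|_F$ is the Frobenius norm. The support function is $\delta^*(v|U)=\sup_{a\in U}a^Tv$. The exponential cone is

$$K_{\exp}=\operatorname{cl}\{y\in\mathbb R^3\mid y_2>0,\ y_1\ge y_2e^{y_3/y_2}\}.$$

A function is called CQr if its epigraph is.

## 2 Conic representations of a robust counterpart

**Definition 1** *A* conic representation *of a set $S$ is a description $S=\pi(K\cap\mathcal L)$, where $\pi$ is an affine map, $\mathcal L$ is an affine subspace, and $K$ is a finite product of half-lines, positive semidefinite cones and exponential cones. Its* dimension *is $\dim K$. It has* type $(r,k)$, *where $k\ge2$, if at most $r$ factors are not half-lines and all semidefinite factors have order at most $k$.*

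Every system of linear, conic quadratic, semidefinite and exponential cone constraints, with auxiliary variables, can be put in this form. The type does not count linear constraints. A Lorentz cone of dimension $d\ge3$ splits into $d-2$ three-dimensional ones, and each of these is isomorphic to the semidefinite cone of order 2. Hence a conic quadratic system whose Lorentz cones have total dimension $r$ gives a representation of type $(r,2)$.

In Sections 2–4 the uncertainty is affine. Let $g_0,\dots,g_L$ be polynomials on $\mathbb R^n$, let $g=(g_1,\dots,g_L)$, and put $g_a=g_0+a^Tg$. We study the inequality

$$g_a(x)-a^Tz-t\le0 \tag{1}$$

in the decision variables $(x,z,t)$. Its robust feasible set is

$$RC(U)=\{(x,z,t)\mid g_0(x)+\delta^*(g(x)-z\,|\,U)\le t\}.$$

Following [2], we measure the quality of an approximation by inflating the uncertainty set.

**Definition 2** *A set $S$ is a* tight approximation *of $RC(U)$ if $RC(\vartheta U)\subseteq S\subseteq RC(U)$ for some finite $\vartheta\ge1$.*

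In particular, $RC(U)$ is a tight approximation of itself. The following result is the basis of Sections 3 and 4.

**Theorem 3** *Let $g_a$ be convex for all $a\in U$. Suppose that some tight approximation of $RC(U)$ has a conic representation of type $(r,k)$. Then there are a point $x^0\in\mathbb R^n$ and at most $r(k-1)$ linear subspaces $E_j\subseteq\mathbb R^n$, each of dimension at most $k-1$, such that for every $a\in U$:*

*(i) $\nabla^2g_a(x^0)$ is a sum of matrices $vv^T$ with $v\in\bigcup_jE_j$;*

*(ii) near $x^0$, the function*

$$D_a(x)=g_a(x)-g_a(x^0)-\nabla g_a(x^0)^T(x-x^0)$$

*is a finite sum of squares of $C^2$ functions.*

**Proof:** Let $S=\pi(K\cap\mathcal L)$ be the approximation, represented as in Lemma A.1. The point $\phi(x)=(x,g(x),g_0(x))$ satisfies (1) with equality for every $a\in\mathbb R^L$. Hence $\phi(x)\in S$, and there is a $y(x)\in K\cap\mathcal L$ with $\pi(y(x))=\phi(x)$. We write the components of $y(x)$ as follows:

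- in a half-line, as $\alpha^2$;
- in an exponential cone, as $\alpha^2(e^s,1,s)+\beta^2(1,0,0)+\gamma^2(0,0,-1)$;
- in a semidefinite cone, as $PP^T$, where the nonzero columns of the square matrix $P$ are linearly independent.

By Lemma A.2 we can choose all these parameters as functions of $x$ that are $C^2$ and of constant sign on some nonempty open set. Fix a point $x^0$ in that set. None of these choices depends on $a$.

For $a\in U$ define the affine function

$$\ell_a(x,z,t)=t+a^Tz-g_a(x^0)-\nabla g_a(x^0)^T(x-x^0).$$

On $RC(U)$, and hence on $S$, we have $\ell_a\ge D_a\ge0$. Moreover, $\ell_a(\phi(x))=D_a(x)$. Lemma A.1 therefore gives

$$D_a(x)=c+\langle\eta,y(x)\rangle,\qquad c\ge0,\quad \eta\in K^*.$$

Write each semidefinite component of $\eta$ as a sum of matrices $\zeta\zeta^T$. Then $D_a$ is a finite sum of nonnegative terms of three kinds:

(a) a nonnegative constant times the square of a $C^2$ function of constant sign;

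(b) $\alpha(x)^2q(s(x))$, where $q(s)=\eta_1e^s+\eta_2+\eta_3s$ is nonnegative on $\mathbb R$;

(c) $(\zeta^TP_j(x))^2$, where $P_j$ is a nonzero column of $P$.

A nonnegative analytic function of one variable is locally the square of an analytic function. This proves (ii).

Since $D_a(x^0)=0$, every term vanishes at $x^0$. A term of kind (a) then vanishes identically near $x^0$.

For a term of kind (b), either $\alpha$ vanishes identically, or $q$ and $q'$ vanish at $s(x^0)$. In both cases its Hessian at $x^0$ is a nonnegative multiple of $\nabla s(x^0)\nabla s(x^0)^T$. So each exponential cone contributes one subspace of dimension at most 1.

For the terms of kind (c), the vector $\zeta$ lies in $N=\ker P(x^0)^T$. The Hessian of such a term at $x^0$ is $2vv^T$, where $v=\nabla(\zeta^TP_j)(x^0)$ lies in a linear image of $N$ that does not depend on $a$. A semidefinite factor contributes only if $P(x^0)\ne0$ and $N\ne\{0\}$. In that case it has at most $k-1$ nonzero columns, and $\dim N\le k-1$. This proves (i). □

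For quadratic scenarios and $k=2$, condition (i) gives the exact number of cones. Let $g_a(x)=x^TQ(a)x$, where $Q(a)=Q_0+\sum_ia_iQ_i$ is positive semidefinite for all $a\in U$. Let $\kappa$ be the least number of vectors $v^1,\dots,v^\kappa$ such that every $Q(a)$, $a\in U$, is a nonnegative combination of the matrices $v^j(v^j)^T$. We put $\kappa=\infty$ if no finite family works.

**Corollary 4** *In this setting, every representation of type $(r,2)$ of a tight approximation of $RC(U)$ has $r\ge\kappa$. If $U$ is a polytope, then $RC(U)$ has a representation of type $(\kappa,2)$.*

**Proof:** The first statement is Theorem 3(i). For the second, note that $\kappa$ is finite because $U$ has finitely many vertices. Consider the following system, with an auxiliary symmetric matrix $X$:

$$\begin{cases}\langle Q_0,X\rangle+\delta^*\big((\langle Q_i,X\rangle-z_i)_{i=1}^L\,\big|\,U\big)\le t\\ ((v^j)^Tx)^2\le (v^j)^TXv^j,\quad j=1,\dots,\kappa .\end{cases} \tag{2}$$

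The first line is polyhedral. A robust feasible point satisfies (2) with $X=xx^T$. Conversely, the second line gives $x^TQ(a)x\le\langle Q(a),X\rangle$ for all $a\in U$, and the first line then gives (1). □

We make three remarks on these results.

1. Section 4.1 of [3] treats nonnegative uncertain combinations of fixed convex functions. Corollary 4 is a converse for quadratic inequalities of the form (1). If the counterpart has a small conic quadratic representation, then all scenarios are nonnegative combinations of a few fixed squares.
2. Replacing the second line of (2) by $X\succeq xx^T$ gives the known semidefinite counterpart [15], with one block of order $n+1$. The same proof shows that it is exact.
3. The variables $z$ are used to place $\phi(x)$ in the robust feasible set. We make no claim about the slice $z=0$.

## 3 Quadratic scenarios

### 3.1 An explicit inequality

We take as variables a vector $y\in\mathbb R^L$ and a skew-symmetric matrix $W$ of order $L$. For $\rho>0$ let

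$$g_a(y,W)=\rho^2\|y\|^2+\sum_{i<j}W_{ij}^2+2a^TWy . \tag{3}$$

**Theorem 5** *Let $U$ be contained in the ball $\{a\mid\|a\|\le\rho\}$, and let $\nu$ be the number of points of $U$ of norm $\rho$. Then the scenarios (3), $a\in U$, are convex, and $\kappa\ge\nu/2$.*

**Proof:** Lagrange's identity gives

$$g_a(y,W)=(\rho^2-\|a\|^2)\|y\|^2+(a^Ty)^2+\sum_{i<j}(W_{ij}+a_iy_j-a_jy_i)^2 , \tag{4}$$

so the scenarios are convex.

Every linear form in $(y,W)$ can be written as

$$v(y,W)=\xi^Ty+\sum_{i<j}\Theta_{ij}W_{ij},$$

with $\Theta$ skew-symmetric. We say that $v$ *serves* a point $a$ if $\xi+\Theta a=\tau a$ for some $\tau\ne0$.

Let $\|a\|=\rho$, and suppose that $g_a$ is a positive combination of squares of linear forms. On the subspace $W=ya^T-ay^T$, the function (4) equals $(a^Ty)^2$, while $v$ equals $(\xi+\Theta a)^Ty$. So for each form in the combination, $\xi+\Theta a$ is a multiple of $a$, and at least one of these mult iples is nonzero. Hence some form in the combination serves $a$.

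It remains to show that a given form serves at most two points of norm $\rho$. Since $\Theta$ is skew-symmetric, $\tau I-\Theta$ is invertible for $\tau\ne0$. If $v$ serves such a point $a$, then $a=(\tau I-\Theta)^{-1}\xi$. Therefore $\xi\ne0$ and

$$\rho^2=\|a\|^2=\xi^T(\tau^2I+\Theta^T\Theta)^{-1}\xi .$$

The right-hand side is strictly decreasing in $\tau^2$. So there are at most two values of $\tau$, and each of them determines $a$. □

**Example 6 Box.** Let $U=[-1,1]^L$ and $\rho^2=L$. The robust counterpart is the single inequality

$$L\|y\|^2+\sum_{i<j}W_{ij}^2+\|2Wy-z\|_1\le t , \tag{5}$$

whose left-hand side is convex. Theorem 5 gives $\kappa\ge2^{L-1}$.

At the vertices of the box, (4) uses only the $2^{L-1}$ distinct squares $(a^Ty)^2$ and the $2L(L-1)$ squares $(W_{ij}\pm y_i\pm y_j)^2$. All other scenarios are convex combinations of the vertex scenarios. Hence

$$2^{L-1}\le\kappa\le2^{L-1}+2L(L-1).$$

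By Corollary 4, $\kappa$ is the least number of three-dimensional Lorentz cones needed to represent (5). The number does not drop if exponential cones may be used as well. By Remark 2, one semidefinite block of order $L(L+1)/2+1$ suffices. □

**Example 7 Budget.** Let $U=\{a\mid\|a\|_\infty\le1,\ \|a\|_1\le\Gamma\}$, with an integer $1\le\Gamma\le L$, and let $\rho^2=\Gamma$. All $2^\Gamma\binom L\Gamma$ vertices have norm $\rho$. Hence at least $2^{\Gamma-1}\binom L\Gamma$ cones are needed. □

**Example 8 Ball.** Let $U=\{a\mid\|a\|\le\rho\}$ and $L\ge2$. Then $\nu=\infty$, so no tight approximation of the counterpart is CQr. □

### 3.2 Random inequalities

The vertex scenarios in Example 6 have singular Hessians. We now show that exponential growth does not depend on such degeneracy, and that it persists for much larger blocks. The proof uses standard estimates on nets and Rademacher sums; see [20].

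**Theorem 9** *Let $L\ge2$, $0<\varepsilon\le1$ and $U=[-1,1]^L$. Let $G_1,\dots,G_L$ be symmetric matrices of order $L$ with zero diagonal, whose entries above the diagonal are independent uniform random signs. Put*

$$g_a(x)=x^T(I+A(a))x,\qquad A(a)=\frac{\varepsilon}{20L}\sum_{i=1}^La_iG_i .$$

*With probability at least $1-e^{-L}$, both of the following hold:*

*(i) $-\varepsilon I\preceq A(a)\preceq\varepsilon I$ for all $a\in U$;*

*(ii) every representation of type $(r,k)$ of a tight approximation of $RC(U)$ satisfies*

$$r\cdot18^k\ge\exp(10^{-7}\varepsilon^2L).$$

**Proof:** For unit vectors $c$ and $v$, the quantity $\sum_ic_iv^TG_iv$ is a Rademacher sum whose squared coefficients add up to at most 2. By Hoeffding's inequality, its absolute value exceeds $5\sqrt L$ with probability at most $2e^{-25L/4}$.

Let $c$ range over a $1/2$-net of the unit sphere of size at most $5^L$, and $v$ over a $1/4$-net of size at most $9^L$. Passing from each net to the whole sphere costs a factor 2. Hence, with probability at least $1-2\cdot45^Le^{-25L/4}\ge1-e^{-L}$,

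$$\Big(\sum_i(v^TG_iv)^2\Big)^{1/2}\le20\sqrt L\quad\text{for all unit vectors }v . \tag{6}$$

Fix matrices that satisfy (6). For a unit vector $v$, the linear function $a\mapsto v^TA(a)v$ has a coefficient vector of norm at most $\varepsilon/\sqrt L$. This gives (i), and so all scenarios are convex.

Let $E_j$ be the subspaces of Theorem 3. Let $\mathcal N$ be a union of $1/4$-nets of their unit spheres, with $|\mathcal N|\le r(k-1)9^{k-1}$. For $a\in U$, write $I+A(a)=\sum vv^T$ with $v\in\bigcup_jE_j$. Since $A(a)$ has trace zero, we have $\sum\|v\|^2=L$ and

$$\|A(a)\|_F^2=\langle A(a),I+A(a)\rangle=\sum v^TA(a)v\le2L\max_{u\in\mathcal N}|u^TA(a)u| .$$

Now average over the vertices $a\in\{-1,1\}^L$. The mean of the left-hand side is $\varepsilon^2(L-1)/400\ge\varepsilon^2L/800$. By the maximal inequality for Rademacher sums, the mean of the right-hand side is at most

$$2L\cdot\frac{\varepsilon}{\sqrt L}\sqrt{2\ln(2|\mathcal N|)} .$$

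Therefore $\ln(2|\mathcal N|)\ge\varepsilon^2L/(2\cdot1600^2)\ge10^{-7}\varepsilon^2L$. Finally, $2|\mathcal N|\le r\cdot18^k$. □

We have not optimized the constants, but the theorem has the right order in two respects.

First, fix $\varepsilon$. Blocks of order up to a small multiple of $L$ must then be exponentially numerous, whereas one block of order $L+1$ suffices.

Second, the bound becomes trivial at $\varepsilon=1/\sqrt L$, and there a small conic quadratic representation does exist. Write $A(a)=\sum_ia_iA_i$. Averaging $A(a)^2\preceq I/L$ over the vertices gives $\sum_iA_i^2\preceq I/L$. With $|A_i|=(A_i^2)^{1/2}$, we obtain

$$\sum_i|A_i|\preceq\tfrac12\sum_i(LA_i^2+I/L)\preceq I .$$

The decomposition

$$I+A(a)=\Big(I-\sum_i|A_i|\Big)+\sum_i(|A_i|+a_iA_i)$$

then consists of $L+1$ positive semidefinite matrices, each with an eigenbasis that does not depend on $a$. Hence $\kappa\le L(L+1)$.

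## 4 Quartic scenarios

Under ellipsoidal uncertainty, convex quadratic scenarios always have a semidefinite counterpart, by Remark 2. A convex polynomial of degree at most three is quadratic. We now show that in degree four the counterpart may have no conic representation at all.

**Theorem 10** *Let $U$ be the unit Euclidean ball in $\mathbb R^{273}$. There are polynomials $g_0,\dots,g_{273}$ of degree at most four such that:*

*(i) every scenario $g_a$, $a\in U$, is convex and CQr, with a representation whose size is bounded independently of $a$;*

*(ii) no tight approximation of $RC(U)=\{(x,z,t)\mid g_0(x)+\|g(x)-z\|\le t\}$ has a conic representation.*

**Proof:** Blekherman [5] proved that convex forms need not be sums of squares. Saunderson [16, Theorem 1.2] gives a convex quartic form on $\mathbb R^{272}$ that is not a sum of squares. The cone of sums of squares is closed. So, by adding a small multiple of $\|y\|^4$, we obtain a quartic form $p$ that is not a sum of squares and satisfies $\nabla^2p(y)\succ0$ for $y\ne0$.

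We embed all translates of $p$ in one affine family of scenarios. Write $\doteq$ for equality up to an affine function of the decision variables. Then

$$p(y-m)\doteq p(y)-m^T\nabla p(y)+\tfrac12m^T\nabla^2p(y)m .$$

The last term is a quadratic form in $m\otimes y$. Hence, for a large enough $c>0$, there is a matrix $C$ such that

$$\tfrac12m^T\nabla^2p(y)m+\|C(m\otimes y)\|^2=c\|m\|^2\|y\|^2 . \tag{7}$$

This identity plays the role that Lagrange's identity played in (4). For $a=(b,\beta)\in\mathbb R^{272}\times\mathbb R$ and $x=(y,w)$, define

$$g_a(y,w)=(1-\beta)\big(p(y)+\|w\|^2\big)-b^T\nabla p(y)+2w^TC(b\otimes y)+(1+\beta)c\|y\|^2 .$$

This function is affine in $a$. If $a\in U$ and $\beta=1$, it equals $2c\|y\|^2$. If $\beta<1$ and $m=b/(1-\beta)$, then (7) gives

$$g_a(y,w)\doteq(1-\beta)\Big(p(y-m)+\|w+C(m\otimes y)\|^2\Big)+\frac{c(1-\|a\|^2)}{1-\beta}\|y\|^2 . \tag{8}$$

So every scenario is a nonnegative multiple of a translate of $p$, plus a convex quadratic function. By Lemma B.1 the form $p$ is CQr, which proves (i).

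Suppose that (ii) fails, and let $x^0=(y^0,w^0)$ be the point given by Theorem 3. Put $m=y^0$ and choose

$$b=\frac{2m}{\|m\|^2+1},\qquad\beta=\frac{\|m\|^2-1}{\|m\|^2+1}.$$

Then $\|a\|=1$ and $b/(1-\beta)=m$. By (8),

$$D_a(y,w)=(1-\beta)\Big(p(y-y^0)+\|w-w^0+C(m\otimes(y-y^0))\|^2\Big),$$

because the right-hand side differs from $g_a$ by an affine function and vanishes, together with its gradient, at $x^0$.

Substitute $y=y^0+h$ and $w=w^0-C(m\otimes h)$. By Theorem 3(ii), we have $p(h)=\sum_j\psi_j(h)^2$ near $h=0$, with finitely many $C^2$ functions $\psi_j$. Since $|\psi_j(h)|\le\sqrt{p(h)}=O(\|h\|^2)$, each $\psi_j$ is a quadratic form $q_j$ plus $o(\|h\|^2)$. Replace $h$ by $\lambda h$, divide by $\lambda^4$, and let $\lambda\to0$. This gives $p=\sum_jq_j^2$, a contradiction. □

## 5 Concave uncertainty

So far the worst-case problems were linear. If $f$ is only concave in $a$, a lower bound for all the cones of Definition 1 already appears with one uncertain parameter and piecewise linear data. The last step of the proof is a parameter count, as used for generic polygons in [10].

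**Theorem 11** *For every $d\ge1$ there is a function $h(a,x)$ on $[0,1]^2$, concave in $a$ and convex in $x$, such that:*

*(i) all sections $h(a,\cdot)$ and $h(\cdot,x)$ are piecewise linear with at most $8d$ pieces;*

*(ii) every conic representation of*

$$S=\{(x,z,t)\mid 0\le x\le1,\ \ h(a,x)-az-t\le0\ \ \forall a\in[0,1]\}$$

*has dimension at least $2^{d/2}-2$.*

**Proof:** Let $\varphi$ be the piecewise linear interpolant of $s(1-s)$ at $0,\frac15,\dots,1$, extended by zero. Let $\chi=1-\varphi$ on $[0,1]$. Extend $\chi$ linearly so that it reaches zero at $-\frac12$ and $\frac32$, and let it vanish beyond these points. The slopes jump as follows.

| | at $0$ and $1$ | at $\frac15,\frac25,\frac35,\frac45$ | at $-\frac12$ and $\frac32$ |
|---|---|---|---|
| $\varphi$ | $4/5$ | $-2/5$ | $0$ |
| $\chi$ | $-14/5$ | $2/5$ | $2$ |

We have $0\le\varphi\le6/25$, with $\varphi\ge4/25$ on $[\frac15,\frac45]$. Likewise $0\le\chi\le1$, with $\chi\ge19/25$ on $[0,1]$.

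Form a binary tree of intervals with levels $0,\dots,d-1$. Its root is $[0,1]$, and the children of an interval are its second and fourth fifths. Let $\varphi_I$ and $\chi_I$ be the compositions of $\varphi$ and $\chi$ with the increasing affine map from $I$ onto $[0,1]$. For $I$ at level $l$, choose $c_I\in[200^{-l},2\cdot200^{-l}]$, and put

$$h(a,x)=\sum_Ic_I\varphi_I(a)\chi_I(x).$$

Within one level, the supports of the $\varphi_I$ have disjoint interiors, and so do the supports of the $\chi_I$. A section therefore has at most one nonzero term per level. Each term has at most eight breakpoints, and the root term has four in $(0,1)$. This gives (i).

Next we check convexity in $x$. On $(0,1)$, a negative slope jump arises only from a term $I$ that has a parent $J$. It occurs at an endpoint of $I$, and only when $a\in I$. At that endpoint the term $J$ has a positive jump, and no other child of $J$ has the same endpoint. The ratio of the two jumps, in absolute value, is at most

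$$\frac{5c_I}{c_J}\cdot\frac{(14/5)(6/25)}{(2/5)(4/25)}<1,$$

because $c_I/c_J\le1/100$. So $h$ is convex in $x$.

Similarly, a positive slope jump in $a$ occurs only at an endpoint of such an $I$, and only when $x$ is in the support of $\chi_I$. That support lies inside $J$. The ratio to the negative jump of the term $J$ is at most

$$\frac{5c_I}{c_J}\cdot\frac{4/5}{(2/5)(19/25)}<1 .$$

So $h$ is concave in $a$.

Since $h(\cdot,x)$ is concave and piecewise linear, $h(a,x)=\min\{az+t\mid(x,z,t)\in S\}$. Hence $S$ determines $h$. Evaluating $h$ with $a$ and $x$ both at the midpoint of each $I$ gives a nonsingular triangular system for the coefficients. So $S$ determines all $2^d-1$ numbers $c_I$.

A representation of dimension $D$ is specified by one of finitely many cones $K$ and by $(D+3)(D+1)$ real numbers for $\mathcal L$ and $\pi$. On the data that represent a set $S$ of the above form, the vector $(c_I)$ is a definable function of the data. If $D<2^{d/2}-2$, then $(D+3)(D+1)<2^d-1$, and by Lemma A.2 the attainable vectors $(c_I)$ have measure zero. Hence (ii) holds for almost every choice of the coefficients. □

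Table 1 collects the lower bounds.

| Scenarios | Dependence on $a$ | Uncertainty set | Block order | Lower bound |
|---|---|---|---|---|
| quadratic (3) | affine | box | $2$ | $2^{L-1}$ cones |
| quadratic (3) | affine | budget $\Gamma$ | $2$ | $2^{\Gamma-1}\binom L\Gamma$ cones |
| quadratic (3) | affine | ball, $L\ge2$ | $2$ | no representation |
| random quadratic | affine | box | $k$ | $18^{-k}e^{10^{-7}\varepsilon^2L}$ cones |
| quartic, CQr | affine | ball, $L=273$ | any | no representation |
| at most $8d$ linear pieces | concave, at most $8d$ pieces | interval | any | dimension $2^{d/2}-2$ |

Table 1: Lower bounds for the inequalities of this paper. Exponential cones are allowed in every row. The fourth row holds with probability at least $1-e^{-L}$. The last row concerns exact representations, and the other rows hold for all tight approximations.

## A Conic duality and definable choice

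**Lemma A.1** *Let a nonempty set $S$ have a conic representation of type $(r,k)$. Then it has a representation $S=\pi(K\cap\mathcal L)$ of the same type with the following property. For every affine function $\ell$ that is nonnegative on $S$, there are $c\ge0$ and $\eta\in K^*$ such that $\ell(\pi(y))=c+\langle\eta,y\rangle$ for all $y\in\mathcal L$.*

**Proof:** Replace $K$ by its smallest face that contains $K\cap\mathcal L$, and work in the span of that face. This face is a product of faces of the factors. A face of a semidefinite cone is isomorphic to a semidefinite cone of no larger order. A proper face of $K_{\exp}$ is pointed and has dimension at most two, so it is isomorphic to a product of half-lines. Hence the type is preserved. Now $\mathcal L$ meets the interior of $K$, and the statement follows from the conic duality theorem [4]. □

A set or map is *definable* if it is given by a first-order formula in $+,\cdot,<,\exp$ and real constants. By Wilkie's theorem [21] the definable sets form an o-minimal structure. Definable choice, $C^2$ cell decomposition and dimension theory [6] then give the following facts.

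**Lemma A.2** *(i) Every definable family of nonempty sets has a definable selection.*

*(ii) Any finitely many definable functions on $\mathbb R^n$ are $C^2$ and of constant sign (positive, negative or zero) on some common nonempty open set.*

*(iii) If $N<M$, the image of a definable map from a subset of $\mathbb R^N$ to $\mathbb R^M$ has measure zero.* □

## B Conic Quadratic representation of a quartic form

The next lemma also follows from Scheiderer's theorem that compact convex semialgebraic sets with smooth, positively curved boundary are CQr [18, Theorem 1.2]. We give a direct proof that uses only the calculus of [4].

**Lemma B.1** *A quartic form $p$ with $\nabla^2p(y)\succ0$ for all $y\ne0$ is CQr.*

**Proof:** We first show that a polynomial $q$ of degree at most three with $\nabla^2q(0)\succ0$ is CQr on some box around the origin. Write its cubic part as $\sum_jl_j^3$, with linear forms $l_j$. For small $\epsilon>0$, the polynomial $q-\sum_j(l_j+\epsilon)^3$ is convex and quadratic. On a box where all $l_j\ge-\epsilon$, each $(l_j+\epsilon)^3$ is CQr. Hence $q$ is CQr on that box.

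Next we show that $p$ is CQr on some box around any point $y^0\ne0$. Since $p(h)$ is a quadratic form in $h\otimes h$, we can write $p(h)=c\|h\|^4-\|\psi(h)\|^2$, with $c>0$ and a homogeneous quadratic map $\psi$. Let $T$ be the cubic Taylor polynomial of $h\mapsto p(y^0+h)$. Then

$$p(y^0+h)=c\|h\|^4+\min_w\big\{T(h)+\|w\|^2-2w^T\psi(h)\big\}.$$

The expression in braces is cubic in $(h,w)$ and has a positive definite Hessian at the origin. So it is CQr on a box. For $h$ in a smaller box, the minimizing pair $(h,\psi(h))$ lies in the first box. This proves the claim.

The form $p$ is convex and positive away from the origin. Cover the compact set $\{p=1\}$ by finitely many boxes $B_j$ on which $p$ is CQr. Then $\{p\le1\}$ is the convex hull of the nonempty compact CQr sets $B_j\cap\{p\le1\}$.

Homogenizing a representation of a nonempty compact set, with a variable $s\ge0$, gives exactly the cone over that set, because the set has no nonzero recession direction. The sum of the cones over our sets is $\{(y,s)\mid p(y)^{1/4}\le s\}$, which is therefore CQr. Finally, $p(y)\le t$ holds if and only if $p(y)^{1/4}\le s$ and $s^4\le t$ for some $s$. □
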